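# The Deviation of Multivariate Empirical Distribution Functions under Limited Independence

Claude

*Autonomous unpublished manuscript*

Let $X_1,\ldots,X_n$ be $k$-wise independent random vectors in $R^d$, and let $D_n$ be the uniform distance between their empirical distribution function and its mean. For $k\ge4$ we prove that

$$c\sqrt d\,e^{cd/k}\le \sup\ \sqrt n\,ED_n\le C\sqrt d\,e^{Cd/k},$$

where $c,C$ are absolute positive constants and the supremum is over all $n$ and all such samples. The lower bound holds already for the uniform law on the cube. For that law, $k\ge4$, and all $\epsilon$ below an absolute constant, the sample size that guarantees $ED_n\le\epsilon$ is of order $d\epsilon^{-2}(1+d/(kt))^{\Theta(t)}$, where $t=\log(1/\epsilon)$. Thus the rate $(d/n)^{1/2}$ is guaranteed exactly when $k$ is at least of order $d$, and a polynomial sample size exactly when $k$ is at least of order $d/\log d$. For $k=2,3$ and fixed $d$, the worst-case order of $ED_n$ is $n^{-1/2}(\log n)^d$.

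*Key words and phrases:* Empirical distribution function, $k$-wise independence, star discrepancy, probability inequality.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be random vectors in $R^d$, possibly with different distributions, and put

$$F_n(x)=\frac1n\sum_{i=1}^n I_{\{X_i\le x\}},\qquad F(x)=EF_n(x),\qquad D_n=\sup_x|F_n(x)-F(x)|. \tag{1.1}$$

The letters $c,C$ denote absolute positive constants, whose values may change between occurrences.

For independent identically distributed vectors, exponential bounds for $D_n$ go back to Dvoretzky *et al.* [1] when $d=1$, and to Kiefer and Wolfowitz [2] in general. Devroye [3], who also repaired an argument of Singh [4], gave for independent vectors the explicit bound

$$P\{D_n\ge\epsilon\}\le 2e^2(2n)^d e^{-2n\epsilon^2},\qquad n\epsilon^2\ge d^2. \tag{1.2}$$

In the identically distributed case, Talagrand [5] obtained a prefactor depending only on $d$ and $n\epsilon^2$. Heinrich *et al.* [6] used his theorem to show that the dimension costs little:

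$$ED_n\le C(d/n)^{1/2}. \tag{1.3}$$

For the uniform law on $[0,1]^d$, where $D_n$ is the star discrepancy, Doerr [7] proved that independent points satisfy $ED_n\ge c(d/n)^{1/2}$ for all $n\ge d$.

The proof of (1.2) uses no symmetrization. It sets aside $d$ observations and estimates a single sum of indicators, which can be done by moments. This suggests asking how much independence is needed to estimate a distribution function in $R^d$. Call the sample *$k$-wise independent* if any $k$ or fewer of its members are independent.

Tail bounds for one sum under this hypothesis are in [8, 9], and applications to geometric sampling are in [10]. For fixed $d$, it is classical that fourth moments control multiparameter processes; see Bickel and Wichura [11]. The closest work is that of Suzuki [12], who transfers the chaining proof of the rate $(d/n)^{1/2}$ to $k$-wise independent uniform points for a suitable order $k$. We treat all orders $k\ge2$ and arbitrary distributions, and we prove converses.

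We first show that every $k$-wise independent sample satisfies

$$E(2nD_n^2)^q\le C^d(1+q/d)^{4d}\,q!\qquad\text{for all integers } 2\le q\le k/2, \tag{1.4}$$

and consequently

$$P\{D_n\ge\epsilon\}\le C^d(1+n\epsilon^2/d)^{5d}e^{-2n\epsilon^2}\qquad\text{if } k\ge4n\epsilon^2. \tag{1.5}$$

The exponent of (1.2) therefore survives under an independence condition that does not involve $d$. We have not tried to optimize the power $5d$.

Let $\Delta(n,d,k)$ be the supremum of $ED_n$ over all $k$-wise independent samples of size $n$ in $R^d$. Let $\Delta^*(n,d,k)$ be the supremum over those in which every $X_i$ is uniform on $[0,1]^d$. Our main result is that, for all $d\ge1$ and $k\ge4$,

$$c\sqrt d\,e^{cd/k}\le\liminf_{n\to\infty}\sqrt n\,\Delta^*(n,d,k)\le\sup_n\sqrt n\,\Delta(n,d,k)\le C\sqrt d\,e^{Cd/k}. \tag{1.6}$$

The condition $k\ge4$ cannot be dropped. For $k\in\{2,3\}$ and $n\ge2$, with $c_d>0$ depending only on $d$,

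$$c_d\,\frac{(\log n)^d}{\sqrt n}\le\Delta^*(n,d,k)\le\Delta(n,d,k)\le\frac{(C\log n)^d}{\sqrt n}. \tag{1.7}$$

We also determine what happens before the rate $n^{-1/2}$ sets in. Let $m(\epsilon,d,k)$ be the least positive integer $m$ such that $\Delta(n,d,k)\le\epsilon$ for all $n\ge m$, and define $m^*$ from $\Delta^*$ in the same way. There is an absolute $\epsilon_0>0$ such that, for all $d\ge1$, $k\ge4$ and $0<\epsilon\le\epsilon_0$, with $t=\log(1/\epsilon)$,

$$\frac{cd}{\epsilon^2}\Big(1+\frac d{kt}\Big)^{ct}\le m^*(\epsilon,d,k)\le\frac{Cd}{\epsilon^2}\Big(1+\frac d{kt}\Big)^{Ct}. \tag{1.8}$$

The sample size on the right suffices whenever $F$ is the product of its marginals. For arbitrary distributions, in the same range of parameters,

$$m(\epsilon,d,k)\le\frac{Cd}{\epsilon^2}\exp\Big(C\min\big\{d/k,\ (td/k)^{1/2}\big\}\Big). \tag{1.9}$$

Since $m\ge m^*$, (1.9) is sharp apart from the constants when $t\ge d/k$. We do not know whether it is sharp when $t$ is much smaller than $d/k$.

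Now let $k=k(d)\ge4$. The following two statements hold both for uniform samples and for the class of all samples.

(a) Inequality (1.3) holds for all $n$ and $d$, with some constant, if and only if $d/k(d)$ is bounded.

(b) A sample size polynomial in $d$ and $1/\epsilon$ guarantees $ED_n\le\epsilon$ if and only if $d/(k(d)\log 2d)$ is bounded.

Statement (a) and the sufficiency in (b) follow from (1.6). For the necessity in (b), take $\epsilon=\epsilon_0/d$. A polynomial in $d$ and $1/\epsilon$ is then $e^{O(t)}$, and (1.8) forces $d/(kt)$ to be bounded.

The upper bounds rest on a chaining inequality that can be iterated over blocks of about $k/4$ coordinates, at a constant cost per block. It uses an adaptive version of the grid in [3, 4]; for Lebesgue measure, bracketing bounds of the same size are due to Gnewuch [13]. The upper bound in (1.7) is of Rademacher–Menshov type. Truncated inclusion–exclusion is used as in Even *et al.* [14], and polynomials with small coefficients as in Huang and Viola [15].

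For the lower bounds in (1.6) and (1.8) we hide a random parity pattern in the sample and then restore exact $k$-wise independence. The restoring step is a variant of the duality and hypercontractivity argument of O'Donnell and Zhao [16]. The accompanying calculation parallels the low-degree analysis of spiked tensors [17].

## 2. PROOFS

For a Borel set $B$, write

$$N(B)=\sum_i I_{\{X_i\in B\}},\qquad \nu(B)=EN(B),\qquad Z(B)=N(B)-\nu(B).$$

If $p\le k$ is even, expansion of the power shows that $EZ(B)^p$ is the same as for independent $X_i$. Integrating the inequalities of Bernstein and Hoeffding [18] gives

$$\|Z(B)\|_p\le C\{p(\nu(B)+p)\}^{1/2},\qquad EZ(B)^p\le2\,(p/2)!\,(n/2)^{p/2}. \tag{2.1}$$

We repeatedly use $\|\max_{i\le r}|Y_i|\|_p\le r^{1/p}\max_i\|Y_i\|_p$.

For the upper bounds we may assume that the marginal distribution functions $G_1,\ldots,G_d$ of $F$ are continuous. Indeed, replace $X_{ij}$ by

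$$X'_{ij}=(1-V_{ij})G_j(X_{ij}-)+V_{ij}G_j(X_{ij}),$$

where the $V_{ij}$ are uniform on $[0,1]$, independent of each other and of the sample. The new mean marginals are uniform. For each $x$, the events $\{X_{ij}\le x\}$ and $\{X'_{ij}\le G_j(x)\}$ coincide almost surely. Since rational points suffice in (1.1), $D_n$ almost surely does not decrease. The replacement preserves $k$-wise independence, and it preserves the product form of $F$ when there is one.

For $J\subset\{1,\ldots,d\}$, let $\mathcal O_J$ be the family of orthants $\{x:x_j\le a_j\text{ for }j\in J\}$. Allowing $a_j=+\infty$ changes none of the suprema below.

**Lemma 1.** *Let $B$ be a Borel set, $I$ a set of $b\ge1$ coordinates, and $j\ge0$ an integer. The sets $A\cap B$, $A\in\mathcal O_I$, can be divided into at most $(2e2^j)^b$ groups with the following property. All members of a group lie between two Borel sets $U^-\subset U^+$ with $\nu(U^+\setminus U^-)\le2^{-j}\nu(B)$.*

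*Proof.* We may assume that $\nu(B)>0$ and $I=\{1,\ldots,b\}$. Put $h=\nu(B)/(b2^j)$, let $A$ have corner $a$, and set $U_0=B$.

Given $U_{i-1}$, cut it into finitely many slabs

$$U_{i-1}\cap\{z_{r+1}<x_i\le z_r\},\qquad \infty=z_0>z_1>\cdots,$$

the last cut point being $-\infty$. Choose the cuts, depending only on $i$ and $U_{i-1}$, so that the last slab has measure at most $h$ and all others have measure $h$. Define $r_i$ by $z_{r_i+1}<a_i\le z_{r_i}$. Let $S_i$ be slab number $r_i$, and put $U_i=U_{i-1}\cap\{x_i\le z_{r_i}\}$.

The sets $U^+=U_b$ and $U^-=U_b\setminus\bigcup_iS_i$ enclose $A\cap B$, and $\nu(U^+\setminus U^-)\le bh$. They are determined by $(r_1,\ldots,r_b)$. Since $\nu(U_i)=\nu(U_{i-1})-r_ih$, we have $\sum r_i\le b2^j$. The number of such sequences is at most $\binom{b2^j+b}{b}\le(2e2^j)^b$. Q.E.D.

Fix an even $p$ with $2\le p\le k$. Put $\Phi_J(B)=\sup_{A\in\mathcal O_J}|Z(A\cap B)|$, and let $K_J$ be the least number, not smaller than one, such that

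$$\|\Phi_J(B)\|_p\le K_J\{p(\nu(B)+p)\}^{1/2}\qquad\text{for all Borel }B.$$

By (2.1), $K_\emptyset\le C$.

**Lemma 2.** *If $I$ is disjoint from $J$ and has $b$ elements, $1\le b\le p$, then*

$$K_{J\cup I}\le CK_J\sum_{j=0}^{\lceil\log_2(1+n/p)\rceil}2^{j(b/p-1/2)}.$$

*Proof.* Write $\Phi=\Phi_J$, so that $\Phi_{J\cup I}(B)=\sup_{A\in\mathcal O_I}\Phi(A\cap B)$. For all Borel sets $S,S'$,

$$\Phi(S)\le\Phi(S')+\Phi(S\setminus S')+\Phi(S'\setminus S),\qquad \Phi(S)\le N(S)+\nu(S).$$

Fix $B$, and put $\tau=1+\nu(B)/p$ and $L=\lceil\log_2\tau\rceil$. For each $j$, let $\mathcal N_j$ contain one representative of each group in Lemma 1.

Given $S=A\cap B$, let $S_L$ be its representative at level $L$, and let $S_{j-1}$ be the representative of $S_j$ at level $j-1$. Let $G=U^+\setminus U^-$ belong to the group of $S$ at level $L$. For $0\le i\le L$,

$$\Phi(S)\le\Phi(S_i)+\sum_{j=i+1}^L\{\Phi(S_j\setminus S_{j-1})+\Phi(S_{j-1}\setminus S_j)\}+N(G)+\nu(G).$$

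At level $j$ there are at most $(2e2^j)^b$ pairs $(S_j,S_{j-1})$. Each difference has measure at most $2^{1-j}\nu(B)$, and $2^{1-j}\nu(B)+p\le4p\tau2^{-j}$ because $2^j\le2\tau$. The maximum of the $j$th summand therefore has $L^p$ norm at most $CK_Jp\tau^{1/2}2^{j(b/p-1/2)}$.

Next, $\nu(G)\le p$, so $N(G)+\nu(G)\le|Z(G)|+2p$. By (2.1), the maximum of this term has norm at most

$$Cp2^{Lb/p}\le Cp\tau^{1/2}2^{L(b/p-1/2)}.$$

Hence

$$\|\Phi_{J\cup I}(B)\|_p\le\Big\|\max_{S\in\mathcal N_i}\Phi(S)\Big\|_p+CK_Jp\tau^{1/2}\sum_{j=i}^L2^{j(b/p-1/2)}. \tag{2.2}$$

For $i=0$ the first term is at most $2eK_Jp\tau^{1/2}$. Since $p\tau^{1/2}=\{p(\nu(B)+p)\}^{1/2}$, the lemma follows. Q.E.D.

If $p\ge4$, divide the coordinates into $s\le7d/p+1$ blocks, each of size at most $p/4$. For such blocks the sum in Lemma 2 is bounded by an absolute constant. By induction,

$$\|\Phi_J(R^d)\|_p\le C^{j+1}(pn)^{1/2}\qquad\text{if $J$ is a union of $j$ blocks}. \tag{2.3}$$

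When $p>n$ we use here the trivial bound $\Phi_J(R^d)\le n$.

*Proof of* (1.4). Let $p=2q$. If $p\le4d$, then $(s+1)p\le15d$, and (2.3) gives $E(nD_n^2)^q\le C^d(2q)^q$. As $q^q\le e^qq!$ and $q\le2d$, this proves (1.4).

Suppose that $p>4d$, and choose $i$ with $(p/d)^4\le2^i<2(p/d)^4$. We claim that there is a family $\mathcal S$ of at most $2(2e2^i)^d$ sets for which

$$\|nD_n\|_p\le\Big\|\max_{S\in\mathcal S}|Z(S)|\Big\|_p+C(pn)^{1/2}d/p. \tag{2.4}$$

Take $J=\emptyset$, $b=d$ and $B=R^d$ in the proof of Lemma 2. If $i\le L$, then $n>p$ because $i\ge8$, and the sum in (2.2) is at most $C2^{-i/4}\le Cd/p$. Thus $\mathcal S=\mathcal N_i$ will do.

If $i>L$, let $\mathcal S$ consist of the sets $U^\pm$ at level $i$. Then $nD_n\le\max_{\mathcal S}|Z(S)|+n2^{-i}$. Since $n2^{-i}\le p$, the last term is at most $(pn)^{1/2}2^{-i/2}$. This proves (2.4).

Define $\sigma$ by $\sigma^p=2q!\,(n/2)^q$, so that $\sigma\ge c(pn)^{1/2}$. By (2.1) and (2.4),

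$$\|nD_n\|_p\le\{2(4e)^d(p/d)^{4d}\}^{1/p}\,\sigma\,(1+Cd/p).$$

Raise this to the power $p$ and use $(1+Cd/p)^p\le e^{Cd}$. Q.E.D.

*Proof of* (1.5). The assertion is trivial if $n\epsilon^2<1$. Otherwise apply Markov's inequality to (1.4) with $q=\lfloor2n\epsilon^2\rfloor$. It remains to note that

$$\frac{q!}{(2n\epsilon^2)^q}\le\frac{q!}{q^q}\le e\sqrt q\,e^{-q}\le C(1+n\epsilon^2/d)^de^{-2n\epsilon^2}.\qquad\text{Q.E.D.}$$

*Proof of the upper bounds in* (1.6) *and* (1.7). For (1.6), take $q=\min(2d,\lfloor k/2\rfloor)$ in (1.4). This gives

$$\sqrt n\,ED_n\le C^{d/q}\sqrt q\le C\sqrt d\,e^{Cd/k}.$$

For (1.7), apply Lemma 2 to each coordinate in turn, with $p=2$ and $b=1$. Each application costs a factor of at most $C\log n$. Q.E.D.

*Proof of* (1.9) *and of the upper bound in* (1.8). We take $\epsilon_0\le e^{-16}$. If $t\ge d/k$, both bounds follow from (1.6), because then $(1+d/(kt))^t\ge2^{d/k}$.

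Assume $t<d/k$, so that $k<d$. Use the blocks of (2.3) with $p=2\lfloor k/2\rfloor$. There are $s\le Cd/k$ of them. Write an orthant as $A=A_1\cap\cdots\cap A_s$, where $A_i$ involves only block $i$. Put $\xi_i=1-I_{A_i}$, $\mu=\nu/n$ and $\mu_n=N/n$. For $S\subset\{1,\ldots,s\}$ let

$$Y_S=\sup_A\Big|(\mu_n-\mu)\Big(\prod_{i\in S}\xi_i\Big)\Big|.$$

The product is a signed sum of $2^{|S|}$ indicators of orthants involving only the blocks in $S$. Thus (2.3) gives

$$EY_S\le C^{|S|}(d/n)^{1/2}. \tag{2.5}$$

Suppose first that $\mu$ is a product measure. Let $T=\lceil e^2(t+3)\rceil$, let $Y=\sum_{|S|\le T}Y_S$, and let $e_j$ be the $j$th elementary symmetric function of the $\xi_i$. Bonferroni's inequalities state that $|I_A-\sum_{j<T}(-1)^je_j|\le e_T$. Therefore

$$|(\mu_n-\mu)(A)|\le Y+2\mu(e_T)\le Y+\frac2{T!}\Big(\sum_i\mu(\xi_i)\Big)^T.$$

If $\sum_i\mu(\xi_i)\le t+3$, the last term is at most $2e^{-T}\le2e^{-3}\epsilon$.

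Otherwise discard some of the $A_i$ to obtain an orthant $A'\supset A$ for which this sum lies in $[t+2,t+3]$. Then $\mu(A')\le e^{-2}\epsilon$, and

$$|(\mu_n-\mu)(A)|\le\mu(A')+|(\mu_n-\mu)(A')|.$$

The two cases together give $D_n\le Y+\epsilon/2$. By (2.5), and since $d/(kt)>1$,

$$EY\le C^T\binom{s+T}{T}(d/n)^{1/2}\le\Big(1+\frac d{kt}\Big)^{Ct}(d/n)^{1/2}.$$

This proves the upper bound in (1.8).

For general $\mu$ we use the known approximation of the OR function [19], in its symmetrized form. There are an integer $1\le T\le\min\{s,C(st)^{1/2}\}$ and a polynomial $g(z)=\sum_{j\le T}a_jz^j$ such that

$$|g(i/s)-I_{\{i=0\}}|\le\epsilon/4,\qquad i=0,\ldots,s.$$

Apply Lagrange's formula at the nodes $i\lfloor s/T\rfloor/s$, $0\le i\le T$, whose spacing is at least $1/(2T)$. It gives

$$\sum_j|a_j|\le2\sum_{i=0}^T\frac{2^T(2T)^T}{i!\,(T-i)!}\le2(8e)^T.$$

With $z=s^{-1}\sum_i\xi_i$ we have $|I_A-g(z)|\le\epsilon/4$ everywhere. Moreover, $z^j$ is an average of products of at most $j$ of the $\xi_i$, with weights that do not depend on $A$. Hence (2.5) yields $ED_n\le\epsilon/2+C^T(d/n)^{1/2}$, which proves (1.9). Q.E.D.

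We turn to the lower bounds. For $y\in\{-1,1\}^n$ write $y^J=\prod_{j\in J}y_j$.

**Lemma 3.** *Let $P$ be a probability measure on $\{-1,1\}^n$, and put*

$$W_r=\sum_{|J|=r}(E_Py^J)^2,\qquad M=1+\sum_{r=1}^k9^r(k/r)^{r/2}W_r^{1/2}.$$

*There is a law $Q$ of $k$-wise independent fair signs such that $Q\ge P/M$.*

*Proof.* Norms and unmarked expectations refer to the uniform measure. Bonami's inequality [20, Theorem 9.21] states that $\|g\|_q\le(q-1)^{r/2}\|g\|_2$ if $g$ has degree at most $r$ and $q\ge2$.

Let $f\ge0$ have degree at most $k$. The case $q=4$, combined with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, gives $\|f\|_2\le3^kEf$. Put $g_r=\sum_{|J|=r}(E_Py^J)y^J$, so that

$$E_Pf=Ef+\sum_{r=1}^kE(fg_r).$$

For the $r$th term take $q=1+k/r$, with conjugate exponent $q'$. Then

$$\|g_r\|_q\le(k/r)^{r/2}W_r^{1/2},\qquad \|f\|_{q'}\le\|f\|_1^{1-2/q}\|f\|_2^{2/q}\le9^rEf.$$

Hölder's inequality now shows that $E_Pf\le M\,Ef$.

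Thus the linear functional $f\mapsto Ef-M^{-1}E_Pf$, defined on polynomials of degree at most $k$, is nonnegative on those that are nonnegative on the cube. By Farkas' lemma it is integration against a nonnegative measure $Q'$. The measure $Q=Q'+P/M$ has the same moments of orders $0,\ldots,k$ as the uniform measure. Q.E.D.

**Lemma 4.** *If $s\ge4$ and $\ell\ge2$ are integers with $s\ell<d$, then for all $n,k\ge1$,*

$$\Delta^*(n,d,k)\ge\frac{\theta}{6(2e)^s},\qquad\text{where}\quad\theta=\min\Big\{1,\ \frac1{30}\Big(\frac kn\Big)^{1/2}\Big(\frac\ell k\Big)^{s/4}\Big\}.$$

*Proof.* Let $V=(V_1,\ldots,V_n)$ be independent uniform points of $[0,1]^{d-1}$. Conditionally on $V$, we shall choose $k$-wise independent fair signs $y_1,\ldots,y_n$. Using fresh randomness, we then append to $V_j$ a last coordinate, uniform on $[0,\frac12]$ if $y_j=1$ and on $(\frac12,1]$ otherwise. The resulting $X_j$ are uniform on $[0,1]^d$ and $k$-wise independent.

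Arrange $s\ell$ of the first $d-1$ coordinates into $s$ blocks, indexing them by $(i,a)$ with $i\le s$ and $a\le\ell$. Call $j$ *regular* if, in each block $i$, exactly one coordinate of $V_j$ exceeds $1-1/\ell$. Denote its position by $\omega_{ji}$. An index is regular with probability $(1-1/\ell)^{(\ell-1)s}\ge e^{-s}$. Given the set $\mathcal R$ of regular indices, the $\omega_{ji}$ are independent and uniform on $\{1,\ldots,\ell\}$.

For fixed $V$, define a law $P$ as follows. Draw independent fair signs $u_{i,a}$. Given $u$, let the $y_j$ be independent, with mean $\theta\prod_{i=1}^su_{i,\omega_{ji}}$ if $j\in\mathcal R$ and mean zero otherwise. The signs used in the sample are drawn from the law $Q$ that Lemma 3 associates with $P$. There are only finitely many possible $P$, so this choice is measurable.

We first estimate $M$. The moment $E_Py^J$ equals $\theta^{|J|}$ if $J\subset\mathcal R$ and, for every $i$, each value occurs an even number of times among $(\omega_{ji})_{j\in J}$. Otherwise it is zero. By counting pairings, $r$ independent uniform elements of $\{1,\ldots,\ell\}$ have this property with probability at most $(r/\ell)^{r/2}$. Hence, for $r\le k$,

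$$E(W_r\mid\mathcal R)\le\Big(\frac{en\theta^2}r\Big)^r\Big(\frac r\ell\Big)^{rs/2}\le\Big(\frac e{900}\Big)^r\Big(\frac rk\Big)^{r(s/2-1)}\le\Big(\frac e{900}\Big)^r\Big(\frac rk\Big)^r.$$

Since $9\sqrt e/30<1/2$, Jensen's inequality gives $E(M\mid\mathcal R)\le2$, and then $E(M^{-1}\mid\mathcal R)\ge1/2$.

Now let

$$A_u=\{x: x_{i,a}\le1-1/\ell\text{ whenever }u_{i,a}=-1\},\qquad \Gamma=\max_u\Big|\sum_jy_jI_{\{X_j\in A_u\}}\Big|.$$

The variable $\Gamma$ depends only on $V$ and $y$. The sum inside it equals $2Z(A_u\cap\{x_d\le\frac12\})-Z(A_u)$, so $\Gamma\le3nD_n$.

A regular point lies in $A_u$ exactly when $u_{i,\omega_{ji}}=1$ for all $i$. In the construction of $P$ this has probability $2^{-s}$, and $y_j$ then has mean $\theta$. The other indices contribute zero on average. Therefore $E_P\Gamma\ge\theta2^{-s}|\mathcal R|$. Since $\Gamma\ge0$ and $Q\ge P/M$,

$$3nED_n\ge\theta2^{-s}E(|\mathcal R|/M)\ge\tfrac12\theta2^{-s}ne^{-s}.\qquad\text{Q.E.D.}$$

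*Proof of the lower bounds in* (1.6) *and* (1.8). Put $x=d/k$ and $\Lambda=2(2e)^8$. If $x<8\Lambda$, then $(1+x/t)^t\le e^x$ is bounded by an absolute constant. Both assertions then follow from Doerr's bound for independent points, quoted after (1.3), provided that $\epsilon_0$ is small enough.

Let $x\ge8\Lambda$. For an integer $s$ with $8\le s\le x/\Lambda$, take $\ell=\lfloor(d-1)/s\rfloor$. Then $\ell/k\ge x/(2s)\ge(2e)^8$, and so

$$(2e)^{-s}\Big(\frac\ell k\Big)^{s/4}\ge\Big(\frac x{2s}\Big)^{s/8}\ge\Big(\frac x{16}\Big)^{1/2}\Big(\frac x{2s}\Big)^{s/16}.$$

The last step uses that $(x/(2s))^s$ increases in $s$ for $s\le x/(2e)$. By Lemma 4,

$$\Delta^*(n,d,k)\ge\min\Big\{\frac1{6(2e)^s},\ \frac1{720}\Big(\frac dn\Big)^{1/2}\Big(\frac x{2s}\Big)^{s/16}\Big\}. \tag{2.6}$$

Taking $s=\lfloor x/\Lambda\rfloor$ and letting $n\to\infty$ proves the lower bound in (1.6).

For (1.8) take $s=\lfloor\min(t/2,x/\Lambda)\rfloor$. Because $t\ge16$, we have $s\ge8$, and the first entry of the minimum in (2.6) exceeds $e^{-t}=\epsilon$. At $n=m^*(\epsilon,d,k)$ the second entry must therefore be at most $\epsilon$, which gives

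$$m^*(\epsilon,d,k)\ge\frac{d}{720^2\epsilon^2}\Big(\frac x{2s}\Big)^{s/8}.$$

If $t/2\le x/\Lambda$, then

$$s\log\frac x{2s}\ge\frac t4\log\frac xt\ge\frac t8\log\Big(1+\frac xt\Big).$$

Otherwise

$$s\log\frac x{2s}\ge\frac x{2\Lambda}\ge\frac t{2\Lambda}\log\Big(1+\frac xt\Big).$$

The lower bound in (1.8) follows in both cases. Q.E.D.

*Proof of the lower bound in* (1.7). It suffices to treat $k=3$. Since $D_n\ge1/(2n)$ for uniform samples, we may assume that $n$ is large in terms of $d$.

Let $V_1,\ldots,V_n$ be independent and uniform on $[0,1]^d$. Conditionally on them we construct 3-wise independent fair signs $y_j$. Obtain $X_j$ from $V_j$ by replacing its first coordinate with $V_{j1}/2$ if $y_j=1$, and with $(1+V_{j1})/2$ otherwise. The $X_j$ are uniform and 3-wise independent. Combining three orthants, with first corners $w_1/2$, $1/2$ and $(1+w_1)/2$, shows that almost surely

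$$\Big|\sum_jy_jI_{\{V_j\le w\}}\Big|\le3nD_n\qquad\text{for all }w\in[0,1]^d. \tag{2.7}$$

Let $L\ge1$ be the largest integer with $2^{(L+1)d}\le\sqrt n$, and divide the cube into $\kappa=2^{Ld}$ dyadic cells of side $2^{-L}$. For a dyadic interval $I\subset[0,1]$, let $h_I$ be the Haar function equal to $|I|^{-1/2}$ on the left half $I'$ of $I$ and to $-|I|^{-1/2}$ on the right half. Define

$$H_w(v)=\prod_{a=1}^d\Big(1-\sum_{|I|>2^{-L}}h_{I'}(w_a)h_I(v_a)\Big).$$

This is constant in $v$ on each cell, and $|H_w(v)|\le2^d\kappa\le\sqrt n$.

Let $w$ be uniform on the cube and independent of the $V_j$. Orthonormality of the Haar system gives

$$EH_w(v)H_w(v')=\kappa\,I_{\{v,v'\text{ lie in the same cell}\}}. \tag{2.8}$$

Direct integration gives $-\int_0^1h_{I'}(z)\int_0^zh_I(v)\,dv\,dz=\sqrt2\,|I|/16$. Summing over the $L$ levels, we obtain

$$E\int_{v\le w}H_w(v)\,dv=\Big(\frac12+\frac{\sqrt2L}{16}\Big)^d\ge(L/12)^d. \tag{2.9}$$

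Put $\theta=(2n)^{-1/2}$. Given $w$ and the $V_j$, choose preliminary signs $y'_j$ independently in different cells. In a cell containing $b>2n/\kappa$ points, use independent fair signs. In a cell containing $b\le2n/\kappa$ points, proceed as follows:

* with probability $1/2$, use independent signs with means $\theta H_w(V_j)$;
* with probability $\alpha_b$, use a uniformly chosen sign vector whose sum has absolute value at most one;
* otherwise, use independent fair signs.

Set $\alpha_b=0$ for $b\le1$. For $b\ge2$, two signs in the second option have correlation $-1/b'$, where $b'=b-1$ for even $b$ and $b'=b$ for odd $b$. We set $\alpha_b=\theta^2\kappa b'/2$, which is at most $1/2$.

Keep the $V_j$ fixed and average over everything else. By (2.8), the product of two signs in different cells has mean zero. For two distinct signs in one cell with $b\le2n/\kappa$, the mean is $\theta^2\kappa/2-\alpha_b/b'=0$, and in the remaining cells it is clearly zero. Finally let $y_j=\eta y'_j$, where $\eta$ is one further independent fair sign. All moments of odd order now vanish as well, so the $y_j$ are conditionally 3-wise independent and fair.

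Given $V_j$, the probability $\rho$ that its cell contains at most $2n/\kappa$ points does not depend on $V_j$. Since $n/\kappa\ge3$, Markov's inequality gives $\rho\ge1/3$. By (2.7) and (2.9),

$$3nED_n\ge E\sum_jy'_jI_{\{V_j\le w\}}=\frac{n\rho\theta}2\,E\int_{v\le w}H_w(v)\,dv\ge\frac{\sqrt n}{6\sqrt2}\Big(\frac L{12}\Big)^d.$$

As $L$ is of order $\log n$ for fixed $d$, this proves (1.7). Q.E.D.
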